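\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\pr}[1]{\Pr\left[#1\right]}
\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\good}{\mathcal{G}}
\newcommand{\rmd}{\mathrm{d}}

\title{Sharp Bounds for High-Confidence Exact Selection\\ in Random-Order Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the memory needed to find the $k$-th largest of $n$ elements exactly, with high confidence, in one pass over a random-order stream. Qiao and Zhang (ICALP 2026) showed that $O(\sqrt{k\log(1/\delta)}+\log(1/\delta))$ words suffice for failure probability $\delta$. Let $k\le(n+1)/2$ tend to infinity, and put $\sigma^2=k(1-k/n)$. For comparison-based algorithms that store $m$ elements, where $\sqrt k\ll m\ll k$, we find the optimal failure probability up to a factor of $2+o(1)$. For those that may give up but never err, we find it up to a factor of $1+o(1)$; it is asymptotic to $\exp(-m^2/(2\sigma^2))$ when also $m\ll k^{3/4}$. For arbitrary algorithms on a universe of size $U\ge4n$, and for $\delta\to0$ with $\log(1/\delta)\ll k$, we show that the optimal memory is $(1+o(1))\,m_\delta\log_2(U/m_\delta)$ bits, where $m_\delta=\sigma\sqrt{2\ln(1/\delta)}$. We also solve the random walk of Munro and Paterson (1980), obtaining a closed formula for the failure probability of their median algorithm on streams of odd length.
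\end{abstract}

\section{Introduction}
In the random-order selection problem, $n$ numbers arrive one at a time, and an algorithm with little memory has to name the $k$-th largest at the end. Keeping the $k$ largest numbers seen so far always works. Munro and Paterson~\cite{MP80} observed that far less is enough for the median if a small constant chance of failure is tolerated. Their algorithm stores $O(\sqrt n)$ elements that are consecutive in sorted order, and tries to keep this window centered.

Qiao and Zhang~\cite{QZ26} returned to selection in their work on the $k$-secretary problem with bounded memory. Their Theorem~3 extends the window method to every $k$. With an array of $3m$ cells, its failure bound has leading term $2\exp(-m^2/(32k))$, so it takes at least $12\sqrt{2k\ln(1/\delta)}$ cells to guarantee failure probability $\delta$. The lower bound that they compare with is the one of~\cite{MP80}, which concerns the median and constant $\delta$.

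Both papers describe the motion of the window as a random walk whose transition probabilities change with position and time. Neither solves this walk. Munro and Paterson settle for estimates, and Qiao and Zhang, who cast it as a control problem, analyze a simpler strategy that works in stages. This leaves two questions.
\begin{quote}
\emph{With room for $m$ elements, how unlikely can failure be made? Is a window of consecutive elements the right thing to store?}
\end{quote}

\subsection{Problem Setup}
\begin{problem}[Exact selection]
The algorithm knows $n$ and $k$. It makes one pass over a uniformly random ordering $s_1,\ldots,s_n$ of an unknown set of $n$ distinct numbers. It fails unless it outputs the \emph{target} $x^*$, the $k$-th largest number in the set.
\end{problem}

\paragraph{Notations.} The \emph{rank} of an element at time $t$ is its position when $s_1,\ldots,s_t$ are sorted in decreasing order. By symmetry, we assume throughout that $k\le(n+1)/2$. Asymptotic statements refer to an arbitrary sequence of parameters with $k\to\infty$; the length $n$ may be arbitrarily large compared with $k$. For $m<\min\{k,n-k\}$, put
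\[
 q=\frac kn,\qquad \sigma^2=k(1-q),\qquad c=\frac m\sigma,\qquad
 \Phi=\exp\left(-k\,\psi\Big(\frac mk\Big)-(n-k)\,\psi\Big(\frac m{n-k}\Big)\right),
\]
where $\psi(x)=\frac12[(1+x)\ln(1+x)+(1-x)\ln(1-x)]=\frac{x^2}2+\frac{x^4}{12}+\cdots$. Note that $\sigma^2=\Theta(k)$. When $m=o(k)$,
\begin{equation}\label{eq:Phi}
 \exp\left(-c^2/2-O(m^4/k^3)\right)\le\Phi\le\exp(-c^2/2).
\end{equation}
In this range, any event of probability $e^{-\Omega(k)}$ has probability $o(\Phi)$.

\paragraph{Memory models.} A \emph{comparison-based algorithm with $m$ cells} holds at most $m$ elements between arrivals. It accesses elements only by comparisons among the stored ones and the current arrival, and its output must be a stored element. An element that has arrived but is not stored is lost for good, and we call it a \emph{hole}. All other memory, computation and randomness are free. The algorithm is \emph{Las Vegas} if it never outputs a wrong element, so that it fails only by giving up.

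An \emph{$S$-bit algorithm} reads integers from $[U]=\{1,\ldots,U\}$ and has at most $2^S$ states between arrivals. Its next state is an arbitrary function of the time, the current state, the arrival and a free random string. Its output is a function of the final state and that string. Its failure probability is measured on the worst set of $n$ integers.

The control problem of~\cite{MP80,QZ26} concerns the following Las Vegas algorithms.

\begin{definition}[Window algorithms]
A \emph{window algorithm} is a comparison-based algorithm that counts the elements dropped at the top ($A$) and at the bottom ($B$), and processes $s_t$ as follows. If $A\ge1$ and $s_t$ exceeds all stored elements, then $s_t$ is dropped at the top. If $B\ge1$ and $s_t$ is below all stored elements, it is dropped at the bottom. These drops are \emph{forced}. Otherwise, $s_t$ is inserted. The algorithm may then \emph{choose} to drop its largest or smallest element, any number of times, and must end the step with between $1$ and $m$ elements. At time $n$, it outputs the element of rank $k$ if that element is stored, and gives up otherwise.
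\end{definition}

If $A_t$ and $B_t$ denote the counts after step $t$, the stored elements are those of ranks $A_t+1,\ldots,t-B_t$.

\subsection{Our Results}
Our main result identifies the optimal failure probability in the high-confidence regime.

\begin{theorem}\label{thm:main}
Suppose that $m/\sqrt k\to\infty$ and $m=o(k)$. Among comparison-based algorithms with $m$ cells:
\begin{enumerate}
\item[(a)] The least failure probability of a Las Vegas algorithm is $(1+o(1))\Phi$.
\item[(b)] Every algorithm fails with probability at least $(1/2-o(1))\Phi$. This holds even if the algorithm is told the rank of $s_t$ at each time $t$, and in that stronger model the constant $1/2$ is attained.
\end{enumerate}
\end{theorem}

Thus, if $\delta\to0$ and $\log(1/\delta)=o(k)$, the number of cells needed for failure probability $\delta$ is asymptotic to
\[
 m_\delta\coloneqq\sigma\sqrt{2\ln(1/\delta)}.
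\]
In this range, the memory bound of~\cite[Theorem 3]{QZ26} can be improved by a constant factor, and by no more.

\paragraph{Beyond comparisons.} An algorithm that computes with the elements can at best compress these $m_\delta$ cells as a set.

\begin{theorem}\label{thm:bits}
Suppose that $U\ge4n$, $\delta\to0$ and $\log(1/\delta)=o(k)$. The least $S$ for which some $S$-bit algorithm has failure probability at most $\delta$ is $(1+o(1))\,m_\delta\log_2(U/m_\delta)$.
\end{theorem}

\paragraph{Solving the control problem.} The upper bounds come from a deterministic rule that steers the window along a straight line. For the median, the control problem has an exact solution.

\begin{theorem}\label{thm:window}
Consider window algorithms with $m$ cells.
\begin{enumerate}
\item[(a)] If $m=\Omega(\sqrt k)$ and $m=o(k)$, their least failure probability is $(1+o(1))\Phi$. Algorithm~\ref{alg:line} attains this bound.
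\item[(b)] If $n=2k-1\ge3$ and $1\le m\le k$, their least failure probability is exactly
\[
 \left[\binom{n}{k-m}-\frac mk\binom{n-m}{k-1}\right]\bigg/\binom nk .
\]
It is attained by the rule of~\cite{MP80}: whenever $m+1$ elements are held, drop one on the side that has had fewer drops, breaking ties arbitrarily.
\end{enumerate}
\end{theorem}

For constant $c$, the best window therefore succeeds with probability $1-e^{-c^2/2}+o(1)$, which is about $c^2/2$ for small $c$. Our last result shows that other Las Vegas algorithms then do much better. So the optimality of windows in Theorem~\ref{thm:main}(a) depends on the confidence being high.

\begin{proposition}\label{prop:small}
Fix $c_0\in(0,1]$, and let $m=(c_0+o(1))\sigma$. For all large $k$, the best Las Vegas comparison-based algorithm with $m$ cells succeeds with probability between $c_0/5$ and $4c_0/5$.
\end{proposition}

We leave two constants undetermined. One is the factor between $1/2$ and $1$ for comparison-based algorithms that may err and are not told ranks. The other is the optimal success probability, outside the class of window algorithms, when $m=\Theta(\sqrt k)$.

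\subsection{Related Work}
\paragraph{Selection in random-order streams.} The closest works are~\cite{MP80} and~\cite{QZ26}, from which we take the window method and its formulation as a control problem. For algorithms that are not comparison-based, Guha and McGregor~\cite{GM09} showed that the median needs $\sqrt n$ bits, up to logarithmic factors, at constant failure probability. They embed an indexing problem in a padded stream, and our proof of Theorem~\ref{thm:bits} follows that idea. Approximate selection is studied in~\cite{GM09,MV12,QZ26}, and lower bounds for several passes in~\cite{CJP08}. We know of no earlier lower bound for this problem with the optimal dependence on $\delta$, and of no earlier determination of the leading constant.

\paragraph{Boundary crossing.} The quantity $e^{-c^2/2}$ is the probability that a Brownian bridge reaches height $c/2$~\cite{Doob49}. Our calculations use classical tools: a cyclic form of the ballot theorem~\cite{Takacs67}, the change of measure behind Wald's sequential test~\cite{Wald45,Siegmund85}, and, for the median, Siegmund's duality between reflection and absorption~\cite{Siegmund76}.

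\section{Proof Overview}
\subsection{Windows via Last-Passage Times}
The rank of the target among the elements seen so far follows a line, up to a fluctuation that resembles $\sigma$ times a Brownian bridge. A window steered along this line loses the target only if the fluctuation reaches $m/2$ or $-m/2$. Each of these has probability about $\Phi$, which suggests a failure probability of $2\Phi$.

The truth is half of that. Consider the \emph{last} time $t$ at which the fluctuation is this large. This time depends only on the future of the stream, whereas the position of the window depends only on the relative order of the past. The two are independent. If the window leans toward the smaller elements with probability $p_t$, then one kind of excursion is fatal with probability $p_t$, and the other with probability $1-p_t$. We show that the two last-passage times have nearly the same law. Hence $p_t$ cancels, and we never need to know the distribution of the window. The same cancellation gives the lower bound for all windows.

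\subsection{From General Algorithms to Windows}
A general algorithm may scatter its cells. By Proposition~\ref{prop:small}, it cannot always be replaced by a window that does as well. When $c$ is large, however, the last-passage times concentrate around $n/2$, so we only need a replacement during a short period.

For this period, we fix a core of elements that straddles the likely position of the target. We push all holes above the core to the very top, and all holes below it to the very bottom. This moves them to less likely positions, and leaves a virtual window. Holes inside the core are so costly that a good algorithm has few of them. The algorithm may also keep arrivals that the virtual window has to drop, but this gains little over a short period.

The factor of two in Theorem~\ref{thm:main} arises because, at time $n/2$, the target has arrived only with probability $1/2$. If it has not, a hole next to it does not lose it, but does prevent the algorithm from ever certifying its rank.

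\section{The Rank of the Target}
Let $Y_t$ and $Y'_t$ count the elements among $s_1,\ldots,s_t$ that are at least $x^*$ and at most $x^*$, respectively. Both are hypergeometric, and $Y_t+Y'_t\in\{t,t+1\}$. Let $\omega_t$ be the relative order of $s_1,\ldots,s_t$.

\begin{lemma}\label{lem:indep}
The order $\omega_t$ is independent of $(s_{t+1},\ldots,s_n)$, and hence of $(Y_j,Y'_j)_{j\ge t}$. Given $\omega_t$ and $Y_t$, the target has arrived by time $t$ with probability $Y_t/k$.
\end{lemma}
\begin{proof}
Given the suffix, all orderings of the other $t$ elements are equally likely. Given $Y_t$, those of the $k$ largest elements that have arrived form a uniformly random subset of size $Y_t$.
\end{proof}

For the rest of this section, assume that $m=\Omega(\sqrt k)$ and $m=o(k)$. Define
\[
 q_\pm=\frac{k\pm m}{n},\qquad
 \theta=\ln\frac{q_+}{q_-}+\ln\frac{1-q_-}{1-q_+},\qquad
 \gamma=\frac1\theta\ln\frac{1-q_-}{1-q_+},
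\]
and
\[
 \ell(t)=\frac k2+\gamma\Big(t-\frac n2\Big),\qquad D_t=Y_t-\ell(t).
\]
The two logarithms in $\theta$ equal $2m/k$ and $2m/(n-k)$, up to factors of $1+O(m^2/k^2)$. Therefore
\begin{equation}\label{eq:slope}
 \theta=(2+o(1))\,m/\sigma^2,\qquad n\gamma=k+O(m^2/k)=k+o(m).
\end{equation}
In particular, $D_0$ and $D_n$ are $o(m)$. Each step changes $D_t$ by less than $1$.

Let $\varphi$ be the standard normal density. For $0<u<1$, put
\[
 z(u)=\frac{c\,(u-1/2)}{\sqrt{u(1-u)}},\qquad
 z'(u)=\frac{c}{4(u(1-u))^{3/2}},\qquad
 g(u)=2u\,\varphi(z(u))\,z'(u).
\]
The function $\varphi(z(u))z'(u)$ is a probability density that is symmetric about $1/2$, so $g$ is a probability density too. The weights $g_t=\int_{(t-1)/n}^{t/n}g(u)\,\rmd u$ satisfy, for every fixed $\eps>0$,
\begin{equation}\label{eq:weights}
 \sum_{t=1}^ng_t=1,\qquad \sum_{t\le\eps n}g_t\le2\eps,\qquad
 \sum_{|t-n/2|>\eps n}g_t\to0\ \text{ if }c\to\infty .
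\end{equation}

\begin{lemma}[Last-passage times]\label{lem:last}
Let $X$ be independent of the stream and uniform on an interval of length $w\to\infty$, all of whose points are $m/2+o(\sigma^2/m)$. Let $\tau^-$ be the last $t$ with $D_t\le-X$, and let $\tau^+$ be the last $t$ with $D_t\ge X$. Each is undefined if there is no such $t$. Then, for both signs,
\[
 \sum_{t=1}^n\left|\pr{\tau^\pm=t}-\Phi g_t\right|=o(\Phi).
\]
\end{lemma}

Such intervals exist because $\sigma^2/m\to\infty$. Since $\sigma^2/m=O(m)$, we have $X=(1/2+o(1))m$. Hence neither time equals $0$ or $n$ when $k$ is large.

\begin{proof}
Fix $0<t<n$, and write $u=t/n$ and $z=z(u)$.

\paragraph{Reduce to a single time.} Let $I=\min_{j>t}D_j$. Then $\tau^-=t$ if and only if $-X\in[D_t,I)$. This interval has length at most $1$. Given $D_t=d\le D_n$, the later increments are exchangeable with sum $D_n-d$. By Lemma~\ref{lem:cyclic} in the appendix, the expected length of the interval is then $(D_n-d)/(n-t)$. If $-X$ is uniform on $[a,a+w]$, it follows that $\pr{\tau^-=t}$ lies between the two values of
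\begin{equation}\label{eq:sandwich}
 \frac1w\sum_d\pr{D_t=d}\cdot\frac{D_n-d}{n-t}
\end{equation}
obtained by summing over $d\in[a,a+w-1]$ and over $d\in[a-1,a+w]$, with $d+\ell(t)$ an integer. Both sums have $w+O(1)$ terms, and $D_n-d=(1+o(1))m/2$ in each term.

\paragraph{Change the measure.} Let $y=\ell(t)-m/2+h$ be an integer, where $h=o(\sigma^2/m)$. Write $b(N,p;y)=\binom Nyp^y(1-p)^{N-y}$. The monomial
\[
 q_-^y(1-q_-)^{t-y}\,q_+^{k-y}(1-q_+)^{n-t-k+y}
 =q_+^k(1-q_+)^{n-k}\,e^{-\theta(y-\gamma t)}
\]
depends on $(t,y)$ only through $h$. Evaluating it at $t=n/2$ and $y=(k-m)/2+h$ shows that it equals $q^k(1-q)^{n-k}e^{-\theta h}/\Phi$. Since $\pr{Y_t=y}=\binom ty\binom{n-t}{k-y}/\binom nk$, we get the identity
\begin{equation}\label{eq:tilt}
 \pr{Y_t=y}=\Phi\,e^{\theta h}\cdot\frac{b(t,q_-;y)\;b(n-t,q_+;k-y)}{b(n,q;k)}.
\end{equation}
Here $e^{\theta h}\to1$ and $b(n,q;k)\sim1/(\sigma\sqrt{2\pi})$. The two binomials in the numerator have variances $(1+o(1))u\sigma^2$ and $(1+o(1))(1-u)\sigma^2$. They are evaluated at displacements
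\[
 (\gamma-q_-)(t-n/2)+h\qquad\text{and}\qquad(q_+-\gamma)(t-n/2)-h
\]
from their means. By~\eqref{eq:slope}, both displacements are $(1+o(1))\,m(u-1/2)+o(\sigma)$, uniformly in $t$. The corresponding standardized values, $z_1=c(u-1/2)/\sqrt u$ and $z_2=c(u-1/2)/\sqrt{1-u}$, satisfy $z_1^2+z_2^2=z^2$.

Fix $Z\ge2$. If $|z|\le Z$, then $u(1-u)=c^2/(4c^2+4z^2)$ is bounded away from zero. Lemma~\ref{lem:standard}(b) gives
\begin{equation}\label{eq:bulk}
 \pr{Y_t=y}=(1+o(1))\,\frac{\Phi\,\varphi(z)}{\sigma\sqrt{u(1-u)}}
 \qquad\text{uniformly for }|z|\le Z.
\end{equation}
For all $t$, we use Lemma~\ref{lem:standard}(d). The error $o(\sigma)$ is negligible against the standard deviations when $|u-1/2|\le1/4$, and against $m|u-1/2|$ otherwise. Since $(1+|z_1|)(1+|z_2|)\ge1+|z|$,
\begin{equation}\label{eq:tail}
 \pr{Y_t=y}=O\left(\frac{\Phi\,(1+|z|)^{-3}}{\sigma\sqrt{u(1-u)}}\right).
\end{equation}

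\paragraph{Sum over $t$.} For $|z|\le Z$, inserting~\eqref{eq:bulk} into~\eqref{eq:sandwich} gives
\[
 \pr{\tau^-=t}=(1+o(1))\,\Phi g(u)/n=(1+o(1))\,\Phi g_t .
\]
The second step holds because $z$ changes by $O(c/n)=o(1)$ between consecutive times. For $|z|>Z$, \eqref{eq:tail} gives $\pr{\tau^-=t}=O\big(\Phi/(nc^2|u-1/2|^3)\big)$. These are the times with $|u-1/2|>u_Z\coloneqq Z/(2\sqrt{c^2+Z^2})$, so their total probability is
\[
 O(\Phi)\left(\int_{u_Z}^{1/2}\frac{\rmd x}{c^2x^3}+\frac1{nc^2u_Z^3}\right)
 =O(\Phi)\left(\frac2{Z^2}+o(1)\right).
\]
Their weights $g_t$ also sum to $O(Z^{-2})$, by the normal tail bound. Letting $Z\to\infty$ proves the claim for $\tau^-$.

For $\tau^+$, apply the argument to $-D$. Reversing the stream shows that $-D_t$ has the law of $D_{n-t}$, and the right-hand sides of~\eqref{eq:bulk} and~\eqref{eq:tail} are invariant under $u\mapsto1-u$.
\end{proof}

\section{Optimal Window Algorithms}
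In every lower bound for comparison-based algorithms, we fix the random bits and treat the algorithm as deterministic. Almost every choice of the bits preserves the Las Vegas property, since there are finitely many orders. The ranks of the stored elements at time $t$ are then a function of $\omega_t$.

\subsection{The Algorithm}
\begin{algo}\label{alg:line}
Run the window algorithm that chooses a drop only when it holds $m+1$ elements. If this happens at time $t$, drop the largest element when $A_{t-1}<\ell(t)-m/2$, and drop the smallest one otherwise.
\end{algo}

\subsection{The Analysis}
We say that a window has \emph{lost at the top} at time $t$ if $A_t\ge\max\{Y_t,1\}$, and \emph{lost at the bottom} if $B_t\ge\max\{Y'_t,1\}$. At time $n$, these events are disjoint, and their union is the failure event.

\begin{lemma}\label{lem:lost}
For every window algorithm, each of the two events persists once it occurs. It can first occur only through a chosen drop on the corresponding side.
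\end{lemma}
\begin{proof}
By symmetry, consider the top. Suppose that the event holds at time $t-1$. If $s_t\ge x^*$, then $s_t$ has rank at most $Y_{t-1}+1\le A_{t-1}+1$, so its drop is forced and $A$ increases along with $Y$. If $s_t<x^*$, then $Y$ is unchanged.

Now suppose that the event does not hold at time $t-1$. It can become true only if $A$ increases. If a drop at the top is forced, then $Y_{t-1}>A_{t-1}\ge1$, so the largest stored element is at least $x^*$. Hence $s_t>x^*$, and $Y$ increases along with $A$.
\end{proof}

We state the lower bound in a form that will also cover virtual windows.

\begin{lemma}\label{lem:lower}
Suppose that $m=\Omega(\sqrt k)$, $m=o(k)$, $0\le d=o(\sigma^2/m)$ and $T\subseteq[n]$. For $t\in T$, let $A_t$ and $B_t$ be any functions of $\omega_t$ such that $\pr{A_t+B_t<t-m-d}=o(1)$, uniformly in $t$. Then
\[
 \pr{\exists t\in T:Y_t\le A_t}+\pr{\exists t\in T:Y'_t\le B_t}\ge\Phi\sum_{t\in T}g_t-o(\Phi).
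\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:last} with an interval whose left endpoint is $(m+d)/2+1$. Let $E_t$ be the event $A_t\ge\ell(t)-(m+d)/2$, and let $p_t$ be its probability. If $\tau^-=t$ and $E_t$ holds, then $Y_t\le A_t$. If $\tau^+=t$, $E_t$ does not hold and $A_t+B_t\ge t-m-d$, then
\[
 B_t>t-\ell(t)-(m+d)/2\ge t-Y_t+1\ge Y'_t .
\]
The events $\{\tau^\pm=t\}$ are independent of $\omega_t$ by Lemma~\ref{lem:indep}. So the sum of the two probabilities is at least
\[
 \sum_{t\in T}\Big(\pr{\tau^-=t}\,p_t+\pr{\tau^+=t}\,(1-p_t-o(1))\Big)=\Phi\sum_{t\in T}g_t-o(\Phi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}(a)]
For the lower bound, fix $\eps>0$, and apply Lemma~\ref{lem:lower} with $d=0$ and $T=\{t:t>\eps n\}$. Except with probability $e^{-\Omega(\eps k)}=o(\Phi)$, both $Y_t$ and $Y'_t$ are positive throughout $T$. By Lemma~\ref{lem:lost} and~\eqref{eq:weights}, every window algorithm fails with probability at least $(1-2\eps-o(1))\Phi$. Now let $\eps\to0$.

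For the upper bound, run Algorithm~\ref{alg:line}, and apply Lemma~\ref{lem:last} with an interval whose right endpoint is $m/2-2$.

Suppose that the window first loses at the top at time $j$. The drop was chosen, so $Y_j\le A_{j-1}+1<\ell(j)-m/2+1$. Hence $t=\tau^-$ exists, and $t\ge j$. The loss persists until time $t$, and $D_t>D_{t+1}-1>-X-1$. Therefore
\[
 A_t\ge Y_t>\ell(t)-m/2 .
\]
Suppose instead that the window first loses at the bottom at time $j$. From then on it is full, so $A_t=t-m-B_t\le t-m-Y'_t\le Y_t-m$ for all $t\ge j$. The drop at time $j$ was chosen, so $A_j\ge\ell(j)-m/2$, which gives $D_j\ge m/2$. Hence $t=\tau^+$ exists, $t\ge j$, and
\[
 A_t\le Y_t-m<\ell(t)+X+1-m<\ell(t)-m/2 .
\]
Put $p_t=\pr{A_t>\ell(t)-m/2}$. By Lemmas~\ref{lem:indep} and~\ref{lem:last}, the failure probability is at most
\[
 \sum_t\Big(\pr{\tau^-=t}\,p_t+\pr{\tau^+=t}\,(1-p_t)\Big)=(1+o(1))\Phi.\qedhere
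\]
\end{proof}

\subsection{An Exact Formula for the Median}
\begin{proof}[Proof of Theorem~\ref{thm:window}(b)]
Let $M_t=\max\{A_t,B_t\}$. Since $n=2k-1$, failure means $M_n\ge k$. Every window algorithm has $M_t\ge\lceil(t-m)/2\rceil$, and in particular $M_{m+1}\ge1$. For $t\ge m+2$, fix a side that attains $M_{t-1}$, and let $\xi_t$ indicate a forced drop on that side. Given the past, $\xi_t=1$ with probability $(M_{t-1}+1)/t$. Moreover,
\[
 M_t\ge\max\left\{M_{t-1}+\xi_t,\ \lceil(t-m)/2\rceil\right\}.
\]
The rule of~\cite{MP80} has $M_{m+1}=1$ and always gives equality here. Indeed, if the two counts differ, the larger one grows only by a forced drop. If they are equal, the new maximum is $\lceil(t-m)/2\rceil$. The right-hand side is stochastically increasing in $M_{t-1}$, so by induction this rule minimizes $\pr{M_t\ge y}$ for all $t$ and $y$.

For this rule, put $G_t(y)=\pr{M_t\ge y}$ and $N_t(y)=\binom tyG_t(y)$ on the region $t\ge m+1$, $2y\ge t-m+1$. On the boundary $2y=t-m+1$, we have $N_t(y)=\binom ty$. Also $N_{m+1}(y)=0$ for $y\ge2$. At all other points,
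\[
 G_t(y)=\Big(1-\frac yt\Big)G_{t-1}(y)+\frac yt\,G_{t-1}(y-1),
 \qquad\text{so}\qquad N_t(y)=N_{t-1}(y)+N_{t-1}(y-1).
\]
These conditions determine $N$, and they are satisfied by
\[
 N_t(y)=\binom t{y+m-1}-\binom{t-m}{y-1}+\binom{t-m}y .
\]
To check this, note that each term obeys Pascal's rule. On the boundary, the first term is $\binom ty$ and the other two cancel. At $t=m+1$, the expression is $1-1+0$ for $y=2$, and all terms vanish for $y\ge3$.

Finally, for $n=2k-1$ we have $\binom n{k+m-1}=\binom n{k-m}$ and $\binom{n-m}k=\frac{k-m}k\binom{n-m}{k-1}$. This gives the stated value of $G_n(k)$.
\end{proof}

\section{From General Algorithms to Windows}
The \emph{upper neighbor} at time $t$ is the smallest of $s_1,\ldots,s_t$ that is at least $x^*$. It exists if $Y_t\ge1$, and its rank is $Y_t$. The \emph{lower neighbor} is defined symmetrically. Once the target has arrived, both neighbors equal the target.

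\begin{lemma}\label{lem:vegas}
If a neighbor is a hole at some time, then a Las Vegas comparison-based algorithm fails.
\end{lemma}
\begin{proof}
Let $y$ be a neighbor that is a hole at time $t$. If $y=x^*$, the target cannot be output. Otherwise, the target arrives after time $t$. Form a second stream by moving $y$ to the other side of $x^*$ in the sorted order, immediately next to $x^*$. This changes neither $\omega_t$ nor the relative order of the other $n-1$ elements. As $y$ takes part in no comparison after time $t$, the algorithm behaves identically on the two streams. If it outputs $x^*$ on the first, it outputs an element of rank $k\pm1$ on the second, which is not allowed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound in (a) follows from Theorem~\ref{thm:window}(a). For the lower bounds, consider any algorithm whose stored ranks at time $t$ are a function of $\omega_t$. This includes algorithms that are told ranks. We may assume that it fails with probability at most $\Phi$. Recall that $c\to\infty$.

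Fix a small constant $\eta>0$, and put $t_0=\lfloor(1/2-\eta)n\rfloor$ and $t_1=\lfloor(1/2+\eta)n\rfloor$. Let $x^+$ and $x^-$ be the elements of ranks $\lfloor qt_0-m/8\rfloor$ and $\lfloor qt_0+m/8\rfloor$ at time $t_0$. Call an element \emph{high} if it exceeds $x^+$, \emph{low} if it is below $x^-$, and \emph{central} otherwise. Let $\pi(r)=\pr{Y_{t_1}=r}$.

\paragraph{The central elements stay in place.} Let $\good$ be the event that, at time $t_1$, the rank of $x^+$ lies in $[qt_1-m/4,\,qt_1-m/16]$ and that of $x^-$ lies in $[qt_1+m/16,\,qt_1+m/4]$. This event is determined by $\omega_{t_1}$.

Let $H_r$ count how many of the $r$ largest elements at time $t_1$ arrived after time $t_0$. It is hypergeometric with mean $r(1-t_0/t_1)$. The element of rank $r_0$ at time $t_0$ has rank at most $r$ at time $t_1$ if and only if $H_r\le r-r_0$, that is,
\[
 H_r-\Ex{H_r}\le rt_0/t_1-r_0 .
\]
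Since $t_0/t_1=1-O(\eta)$, a violation of $\good$ requires $|H_r-\Ex{H_r}|\ge m/20$ at one of the four endpoints $r$, suitably rounded. The means are $O(\eta k)$, and $m=o(k)$. By Lemma~\ref{lem:standard}(c) and~\eqref{eq:Phi}, for all sufficiently small $\eta$,
\begin{equation}\label{eq:good}
 1-\pr{\good}\le8\exp\left(-\Omega(c^2/\eta)\right)=o(\Phi).
\end{equation}

\paragraph{There are few central holes.} Let $C$ be the number of central holes at time $t_1$. By Lemma~\ref{lem:indep}, given $\omega_{t_1}$, the element of rank $r$ is the target with probability $\pi(r)\,r/k$. The variance of $Y_{t_1}$ is $(1/4-\eta^2+o(1))\sigma^2$. By Lemma~\ref{lem:standard}(b), this probability is therefore at least $\sigma^{-1}e^{-c^2/6}$ whenever $|r-qt_1|\le m/4$. The algorithm fails if the target is a hole, so
\[
 \Ex{C\cdot\mathbf 1_{\good}}\le\sigma e^{c^2/6}\,\Phi\le\sigma e^{-c^2/3}.
\]
Put $d=\sigma/c^2=o(\sigma^2/m)$. Markov's inequality and~\eqref{eq:good} give $\pr{C>d}=o(1)$.

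\paragraph{A virtual window.} During the times $t_0,\ldots,t_1$, we permanently \emph{mark} some high and low elements. Let $A_t$ and $B_t$ be the numbers of marked high and marked low elements after step $t$. There are two rules.
\begin{itemize}
\item For $t>t_0$, the arrival $s_t$ is marked if it is among the $A_{t-1}+1$ largest or the $B_{t-1}+1$ smallest elements at time $t$.
\item For $t\ge t_0$, every high or low hole is marked at the end of step $t$.
\end{itemize}
An arrival among the $A_{t-1}+1$ largest is indeed high, because at least $A_{t-1}$ earlier elements exceed $x^+$. The low side is symmetric.

The counts $A_t$ and $B_t$ are functions of $\omega_t$. An unmarked element is either stored or a central hole, so $A_t+B_t\ge t-m-C$. The event $Y_t\le A_t$ persists once it occurs, because any later arrival that increases $Y$ is marked by the first rule. The same holds for $Y'_t\le B_t$. Define
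\[
 \alpha=\pr{Y_{t_1}\le A_{t_1}},\qquad\beta=\pr{Y'_{t_1}\le B_{t_1}}.
\]
Lemma~\ref{lem:lower} with $T=\{t_0,\ldots,t_1\}$, together with~\eqref{eq:weights}, gives
\begin{equation}\label{eq:ab}
 \alpha+\beta\ge(1-o(1))\Phi .
\end{equation}

\paragraph{From counts to marked elements.} On $\good$, the marked high elements occupy $A_{t_1}$ distinct ranks below $qt_1-m/16$. The function $\pi$ is nondecreasing on this range, by Lemma~\ref{lem:standard}(a). So these ranks have total $\pi$-mass at least $\pi(1)+\cdots+\pi(A_{t_1})$. Using Lemma~\ref{lem:indep}, \eqref{eq:good} and $\pi(0)=o(\Phi)$, we get
\begin{equation}\label{eq:marked}
 \pr{\text{the upper neighbor at time $t_1$ is marked and high}}\ge\alpha-o(\Phi).
\end{equation}

\paragraph{From marked elements to holes.} Suppose that this neighbor is marked and high, but is still stored. Then it is some $s_t$, with $t_0<t\le t_1$, that was marked by the first rule. It was already the upper neighbor at time $t$, with rank $Y_{t-1}+1$. Hence $Y_{t-1}\le A_{t-1}$, which has probability at most $\alpha$.

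Given $\omega_{t-1}$ and $Y_{t-1}=y$, the arrival $s_t$ becomes the upper neighbor with probability
\[
 \frac{k-y}{n-t+1}\cdot\frac1{y+1},
\]
since it must be one of the $k$ largest elements, and the smallest of the $y+1$ such elements seen. This is at most $7/n$ when $y\ge k/4$. Moreover, $\pr{Y_{t_0}<k/4}=o(\Phi)$. Summing over the at most $2\eta n+1$ values of $t$ shows that this case has probability at most $15\eta\alpha+o(\Phi)$.

Let $F^+$ be the event that the upper neighbor at time $t_1$ is a high hole, and $F^-$ the event that the lower neighbor is a low hole. By~\eqref{eq:marked}, $\pr{F^+}\ge(1-15\eta)\alpha-o(\Phi)$. The last two steps apply equally to the low side, with $Y'$ and $n-k+1$ in place of $Y$ and $k$. With~\eqref{eq:ab}, we obtain
\begin{equation}\label{eq:holes}
 \pr{F^+}+\pr{F^-}\ge(1-15\eta-o(1))\Phi .
\end{equation}

\paragraph{Conclude the lower bounds.} The events $F^+$ and $F^-$ are disjoint, since no element seen by time $t_1$ lies strictly between the two neighbors. By Lemma~\ref{lem:vegas}, a Las Vegas algorithm fails on both. Letting $\eta\to0$ proves (a).

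The event $F^+$ is determined by $\omega_{t_1}$ and $Y_{t_1}$. Given these, the upper neighbor is the target with probability $Y_{t_1}/k$. This ratio is at least $1/2$, except with probability $e^{-\Omega(\eta^2k)}=o(\Phi)$. The same reasoning applies to $F^-$. By~\eqref{eq:holes}, the target is a hole with probability at least $(1/2-8\eta-o(1))\Phi$. Letting $\eta\to0$ proves the lower bound in (b).

\paragraph{Attain the constant $1/2$.} Suppose that ranks are revealed. Run Algorithm~\ref{alg:line} up to time $t_1$. At each later time $t$, drop whichever of the $m+1$ available elements has rank farthest from $\ell(t)$. At the end, output the element of rank $k$ if it is stored.

If the target is dropped at a time $t>t_1$, then $|D_t|\ge m/2$. This has probability $o(\Phi)$, by~\eqref{eq:weights} and Lemma~\ref{lem:last} with $X\le m/2$. If it is dropped by time $t_1$, then it has arrived and the window has lost on one side. The probability of such a loss is at most $(1+o(1))\Phi$, by Lemma~\ref{lem:lost} and Theorem~\ref{thm:window}(a). Except with probability $o(\Phi)$, both $Y_{t_1}/k$ and $Y'_{t_1}/(n-k+1)$ are at most $1/2+2\eta$. By Lemma~\ref{lem:indep} and its mirror image, the failure probability is at most $(1/2+2\eta+o(1))\Phi$. Let $\eta\to0$ once more.
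\end{proof}

\section{Exact Selection Beyond Comparisons}
The hard instances below hide the target in one of about $2m_\delta$ blocks. The first half of the stream contains elements from about half of the blocks, and gives only a noisy hint about which block matters.

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Fix $\eps\in(0,1/2)$. The assumptions give $m_\delta/\sigma\to\infty$, $m_\delta=o(k)$ and $U/m_\delta\to\infty$.

For the upper bound, run Algorithm~\ref{alg:line} with $m=\lceil(1+\eps)m_\delta\rceil$. By Theorem~\ref{thm:window}(a) and~\eqref{eq:Phi}, it fails with probability at most $(1+o(1))\delta^{(1+\eps)^2}\le\delta$. Its state consists of two counters and a subset of $[U]$ of size at most $m$. This takes $m\log_2(eU/m)+O(\log n)=(1+\eps+o(1))\,m_\delta\log_2(U/m_\delta)$ bits.

For the lower bound, suppose that $S\le(1-2\eps)\,m_\delta\log_2(U/m_\delta)$.

\paragraph{The instance.} Let $L=\lfloor2(1-\eps)m_\delta\rfloor$ and $V=\lfloor U/(2L)\rfloor$. Reserve the $n$ largest and the $n$ smallest integers of $[U]$ as a top pool and a bottom pool. Between them, place $L$ disjoint blocks of $V$ consecutive integers, numbered from the top. Draw $J$ uniformly from $[L]$. The instance consists of a uniform element of each block, a uniform subset of the top pool of size $k-J$, and a uniform subset of the bottom pool of size $n-k-L+J$. The target is the element of block $J$.

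Let $t=\lfloor n/2\rfloor$. Let $\kappa$ be the sequence $s_1,\ldots,s_t$ with each block element replaced by the name of its block, and write $P_j(\kappa)$ for its probability given $J=j$. Let $r$ and $y$ be the numbers of block names and of top-pool elements in $\kappa$. Call $r$ \emph{typical} if $|r-L/2|\le L^{2/3}$. The law of $r$ does not depend on $J$, and $r$ is typical with probability $1-o(1)$.

\paragraph{Many blocks are forgotten.} Fix $\kappa$ such that $r$ is typical and $\min_jP_j(\kappa)>0$. The elements of the $r$ blocks named in $\kappa$ are independent and uniform. The state at time $t$ is a function of these elements and the random string, and this function does not depend on $J$. Given $\kappa$ and $J$, the rest of the stream is independent of these elements and of the string.

For a block $j$ named in $\kappa$, let $e_j$ be the failure probability given $\kappa$ and $J=j$. By Fano's inequality, conditionally on the random string, the state carries at least $(1-e_j)\log_2V-1$ bits of information about the element of block $j$. The elements are independent, so these amounts sum to at most $S$. Since $\log_2V\sim\log_2(U/m_\delta)\to\infty$,
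\[
 \sum_je_j\ge r-\frac{S+r}{\log_2V}\ge(\eps-o(1))\,m_\delta\ge\frac{\eps L}4 .
\]
Averaging over $J$ shows that the failure probability is at least
\begin{equation}\label{eq:overlap}
 \frac\eps4\sum_{\kappa:\ r\text{ typical}}\ \min_jP_j(\kappa).
\end{equation}

\paragraph{The hint is noisy.} By symmetry, the law of $\kappa$ given $(r,y)$ does not depend on $J$. So the sum in~\eqref{eq:overlap} equals
\[
 \sum_{r\text{ typical}}\pr{r}\,\sum_y\min_j\pr{y\mid r,\,J=j}.
\]
Given a typical $r$ and $J=j$, the count $y$ is hypergeometric with mean $(k-j)(t-r)/(n-L)$ and variance $(1+o(1))\sigma^2/4$. As $j$ varies, the means span an interval of length $(1+o(1))L/2$. Every integer within distance $\sigma$ of the midpoint of this interval is within $(1+o(1))L/4$ of all the means. Summing the estimate of Lemma~\ref{lem:standard}(b) over these integers shows that~\eqref{eq:overlap} is at least
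\[
 \Omega(\eps)\cdot\exp\left(-(1+o(1))\frac{L^2}{8\sigma^2}\right)=\Omega(\eps)\cdot\delta^{(1-\eps)^2+o(1)}.
\]
This eventually exceeds $\delta$, so the algorithm fails with probability greater than $\delta$ on some fixed instance. Since $\eps$ was arbitrary, the theorem follows.
\end{proof}

\section{Beating Windows at Low Confidence}
With little memory, it pays to spread many short runs over a wide range of ranks.

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Let $t=\lfloor n/2\rfloor$. By Lemmas~\ref{lem:indep}, \ref{lem:vegas} and~\ref{lem:standard}, a Las Vegas algorithm succeeds with probability at most
\[
 \pr{Y_t=0}+m\max_y\pr{Y_t=y}=\big(\sqrt{2/\pi}+o(1)\big)c_0<4c_0/5 .
\]
We now construct an algorithm that succeeds with probability at least $c_0/5$.

\paragraph{The algorithm.} Fix a small $\eps>0$, and let $t_0=\lfloor\eps n\rfloor$ and $R=\lceil2.1/c_0\rceil$. Run Algorithm~\ref{alg:line} up to time $t_0$. Cut the range of the window at every $\lceil\sqrt m\rceil$-th stored element. This gives closed intervals of values, called \emph{segments}, whose endpoints are stored; the last segment may be short. Keep every $R$-th segment, starting from a uniformly random offset, and drop all other elements.

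From then on, store exactly the arrivals that fall in a kept segment, and maintain the rank of each segment's top endpoint with a counter. Abandon a segment as soon as one of its elements has rank more than $\sigma$ away from $\ell(t)$. Give up if $m$ cells do not suffice. All stored ranks are known exactly, so the algorithm can output the target if it is stored, and give up otherwise.

\paragraph{A good event.} The process $(Y_{\lfloor un\rfloor}-uk)/\sigma$, $0\le u\le1$, converges weakly to a Brownian bridge, by the invariance principle for exchangeable variables~\cite[Theorem 24.1]{Billingsley68}. A Brownian bridge reaches absolute value $0.99$ with probability at most $2e^{-2(0.99)^2}<0.29$. Hence, for small $\eps$ and large $k$, the following holds with probability at least $0.7$: we have $|D_t|\le0.99\sigma$ for all $t$, and $|D_t|\le m/4$ for all $t\le t_0$.

In addition, with probability $1-o(1)$, every set $I$ of consecutive elements among the $\min\{2k,n\}$ largest has $|I|t/n\pm(|I|^{2/3}+m^{1/3})$ members among $s_1,\ldots,s_t$, for every $t$. This follows from Lemma~\ref{lem:standard}(c), a union bound over the $O(k^2)$ sets and the times $\lfloor jn/k\rfloor$, and monotonicity in $t$. Assume that both events hold.

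\paragraph{The analysis.} As shown in the proof of Theorem~\ref{thm:window}(a), the window can first lose only when $|D_t|>m/2-1$. So it has not lost by time $t_0$, and the target lies in one of the segments. The stored ranks at time $t_0$ are at most $(1+o(1))\eps k$, so the second event applies to all segments. At every time $t\ge t_0$, each full segment therefore contains $(1+o(1))\sqrt m\,t/t_0=o(\sigma)$ elements, and the short one contains at most that many.

The live segments lie within $2\sigma+1$ consecutive ranks, and any two are separated by at least $R-1$ full segments. They thus hold at most $(2/R+o(1))\sigma<m$ elements. The target's segment is kept with probability at least $1/R$, as the offset is independent of the stream. It is never abandoned, because its ranks stay within $o(\sigma)$ of $Y_t$. Since $R\le3.1/c_0$, the success probability is at least $(0.7-o(1))/R>c_0/5$.
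\end{proof}

\begin{thebibliography}{CJP08}
\bibitem[Bil68]{Billingsley68} P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, first edition, 1968.
\bibitem[CJP08]{CJP08} A.~Chakrabarti, T.~S. Jayram, and M.~P\u{a}tra\c{s}cu. Tight lower bounds for selection in randomly ordered streams. In \emph{SODA}, 2008.
\bibitem[Doo49]{Doob49} J.~L. Doob. Heuristic approach to the Kolmogorov--Smirnov theorems. \emph{Annals of Mathematical Statistics}, 20:393--403, 1949.
\bibitem[GM09]{GM09} S.~Guha and A.~McGregor. Stream order and order statistics: Quantile estimation in random-order streams. \emph{SIAM Journal on Computing}, 38(5):2044--2059, 2009.
\bibitem[Hoe63]{Hoeffding63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\bibitem[MP80]{MP80} J.~I. Munro and M.~S. Paterson. Selection and sorting with limited storage. \emph{Theoretical Computer Science}, 12:315--323, 1980.
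\bibitem[MV12]{MV12} A.~McGregor and P.~Valiant. The shifting sands algorithm. In \emph{SODA}, 2012.
\bibitem[QZ26]{QZ26} M.~Qiao and W.~Zhang. Optimal $k$-secretary with logarithmic memory. In \emph{ICALP}, 2026. Theorem numbers refer to arXiv:2502.09834.
\bibitem[Sie76]{Siegmund76} D.~Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Annals of Probability}, 4:914--924, 1976.
\bibitem[Sie85]{Siegmund85} D.~Siegmund. \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer, 1985.
\bibitem[Tak67]{Takacs67} L.~Tak\'acs. \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley, 1967.
\bibitem[Wal45]{Wald45} A.~Wald. Sequential tests of statistical hypotheses. \emph{Annals of Mathematical Statistics}, 16:117--186, 1945.
\end{thebibliography}

\appendix
\section{Technical Lemmas}
The first lemma is a form of the ballot theorem; see~\cite{Takacs67}.

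\begin{lemma}\label{lem:cyclic}
Let $\xi_1,\ldots,\xi_N$ be bounded exchangeable random variables with a fixed sum $\Sigma\ge0$, and let $S_j=\xi_1+\cdots+\xi_j$. Then $\Ex{(\min_{1\le j\le N}S_j)^+}=\Sigma/N$, where $x^+$ denotes $\max\{x,0\}$.
\end{lemma}
\begin{proof}
Extend the sequence periodically, and put $S_0=0$ and $I_i=\min_{j\ge i}S_j$. Since $\Sigma\ge0$, this minimum is attained within one period. From $I_i=\min\{S_i,I_{i+1}\}$ we get $I_{i+1}-I_i=(I_{i+1}-S_i)^+$. By exchangeability, each of these differences is distributed as $(\min_{1\le j\le N}S_j)^+$. Their sum over $0\le i<N$ is $I_N-I_0=\Sigma$.
\end{proof}

\begin{lemma}\label{lem:standard}
Let $H$ be binomial or hypergeometric, with mean $\mu$ and variance $v>0$, and let $y$ be an integer.
\begin{enumerate}
\item[(a)] The law of $H$ is unimodal, with a mode within distance $1$ of $\mu$.
\item[(b)] If $v\to\infty$ and $|y-\mu|=o(v)$, then
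$\pr{H=y}=\frac{1+o(1)}{\sqrt{2\pi v}}\exp\big(-(1+o(1))\frac{(y-\mu)^2}{2v}\big)$.
\item[(c)] For $\lambda>0$, $\pr{|H-\mu|\ge\lambda}\le2\exp(-\lambda^2/(2\mu+\lambda))$.
\item[(d)] $\pr{H=y}=O\big(v^{-1/2}(1+|y-\mu|/\sqrt v)^{-3}\big)$, with an absolute constant.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a)--(c) are standard. Part (a) follows from the ratio of consecutive probabilities, and (b) from Stirling's formula. Part (c) is the Chernoff bound, which also holds for sampling without replacement~\cite{Hoeffding63}.

For (d), parts (a) and (b) give $\max_y\pr{H=y}=O(v^{-1/2})$. It remains to show that $\pr{H=y}\le8v/\Delta^3$, where $\Delta=|y-\mu|>0$. If $\Delta\le4$, this follows from Chebyshev's inequality. Otherwise, at least $\Delta/2$ integers lie between $(\mu+y)/2$ and $y$, and by (a) each is at least as likely as $y$. Chebyshev's inequality bounds their total probability by $4v/\Delta^2$.
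\end{proof}

\end{document}
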